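\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bE}{\mathbf E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}
\newcommand{\bS}{\mathbf S}
\newcommand{\bV}{\mathbf V}
\newcommand{\bSig}{\mathbf \Sigma}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\FDRR}{\textup{\textsf{FDrr}}}
\newcommand{\RFDRR}{\textup{\textsf{RFDrr}}}
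\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Short Analysis of Deterministic Streaming Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the guarantees of Shi and Phillips
for ridge regression with a Frequent Directions sketch, with one necessary
correction. The bias is bounded by applying the coefficient bound to noiseless
labels, and the variance by one semidefinite comparison. The coefficient,
prediction, variance, time and space bounds are all obtained at full strength.
The variance factor in fact improves to $(1+\eps)^2$, with no assumption on
rank. The published bias bound is false: it omits a term linear in $\eps$.
We prove the bound with this term restored, and give a $9\times5$ input showing
that such a term is required.
\end{abstract}

\section{INTRODUCTION}

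Ridge regression \citep{HK70} fits labels $\bb\in\R^n$ to the rows of
$\bA\in\R^{n\times d}$ by minimizing $\|\bA\bx-\bb\|^2+\gamma\|\bx\|^2$, where
$\gamma>0$. Throughout we write
\[
\bK=\bA^\top\bA,\qquad \bM=\bK+\gamma\bI,\qquad \kappa=\|\bA\|_2^2/\gamma,
\]
so the minimizer is $\bx_\gamma=\bM^{-1}\bA^\top\bb$.

When rows arrive in a stream, the expensive object to store is the $d\times d$
matrix $\bK$. \citet{SP21} replace it with a Frequent Directions (FD) sketch of
$\ell<d$ rows. Their main result (their Theorem~4) says that for large enough
$\ell$ or $\gamma$, the resulting estimate $\hat\bx_\gamma$ is within
$\eps\|\bx_\gamma\|$ of $\bx_\gamma$. It also asserts that sketching multiplies
the squared bias by at most $1+\eps^2\kappa^2$ and the variance by at most
$(1+\kappa)^2$. Their Theorem~5 treats Robust Frequent Directions (RFD), with
factors $1+4\eps^2\kappa^2$ and $1+\kappa$.

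\subsection{Previous Analyses}

The proof of \citet{SP21} has three parts. The first is the covariance
guarantee of FD \citep{Lib13,GP14,GLPW16}, which they cite; its shortest proof
known to us is by \citet{Lib22}. The second is a resolvent identity that gives
the coefficient bound. The third, and by far the longest, is a risk lemma. It
derives closed forms for both biases and transforms one into the other through
a chain of matrix identities. It then bounds the variance through
pseudoinverses, assuming full column rank, and a singular value estimate.

\citet{Dic20} studies the same estimators, but measures bias and variance on
the coefficients, not on the predictions. \citet{WGM18} bound the prediction
bias and variance of the randomized Hessian sketch, which uses a subspace
embedding with more than $d$ rows. Both works control variance by spectral
comparison of the sketched and exact matrices, and we take that idea from them.
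The supplement of \citet{SP21} uses it too, but obtains a factor that depends
on $\|\bA^\dagger\|_2$.

\subsection{Our Results}

Our simplification is in the third part, which becomes the two short paragraphs
proving Lemma~\ref{lem:risk}. They use no formula for either bias, no
pseudoinverse, and no rank assumption. The first two parts were already short,
and we claim no new idea for them. We prove them anyway, so that the whole
argument rests only on textbook linear algebra.

We obtain the published coefficient, prediction, time and space bounds
unchanged. The risk factors compare as follows.

\begin{center}
\begin{tabular}{lll}
\hline
 & \citet{SP21} & Theorems \ref{thm:fd} and \ref{thm:rfd}\\
\hline
variance, FD & $(1+\kappa)^2$ & $(1+\min\{\eps,\kappa\})^2$\\
variance, RFD & $1+\kappa$ & $1+\min\{2\eps,\kappa\}$\\
squared bias, FD & $1+\eps^2\kappa^2$ (false) & $(1+\eps\kappa)^2$\\
squared bias, RFD & $1+4\eps^2\kappa^2$ (false) & $(1+\eps\kappa)^2$\\
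\hline
\end{tabular}
\end{center}

Thus we do not prove the bias bounds as printed; Section~\ref{sec:example}
disproves them. The last inequality of the published bias calculation bounds a
term of the form $\|\mathbf X-\bI\|_2^2$ by $\|\mathbf X\|_2^2+1$, dropping the
cross term. With that term restored, the calculation gives exactly
$(1+\eps\kappa)^2$. For $\eps\le1$ we also prove the factor
$(1+\eps\sqrt\kappa)^2$, whose linear term has the optimal order.

\section{FREQUENT DIRECTIONS}

Fix $1\le\ell<d$ with $\ell\le n$. FD keeps a matrix $\bB\in\R^{\ell\times d}$,
initially zero, and reads $\bA$ in batches $\bA_\ell$ of $\ell$ rows, padding
the last batch with zeros. Let $\lambda_1\ge\dots\ge\lambda_d$ be the
eigenvalues of $\bB^\top\bB+\bA_\ell^\top\bA_\ell$, and call
$\delta=\lambda_{\ell+1}$ the \emph{threshold} of the step. The new
$\bB^\top\bB$ has the same eigenvectors, with eigenvalues
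$\max\{\lambda_i-\delta,0\}$.

At the end of the stream, let $\Delta$ be the sum of all thresholds and let
$\bE=\bK-\bB^\top\bB$. Write $\bA_k$ for a best rank-$k$ approximation of
$\bA$, and $\preceq$ for the semidefinite order. The next proof is the counting
argument of \citet{GLPW16}, in the covariance form of \citet{Lib22}.

\begin{lem}\label{lem:fd}
We have $0\preceq\bE\preceq\Delta\bI$, and
$(\ell+1-k)\Delta\le\|\bA-\bA_k\|_F^2$ for $0\le k\le\ell$.
\end{lem}

\begin{proof}
Each step discards a matrix with eigenvalues $\min\{\lambda_i,\delta\}$. This
matrix lies between $0$ and $\delta\bI$ and has trace at least
$(\ell+1)\delta$. The discarded matrices sum to $\bE$, so
$0\preceq\bE\preceq\Delta\bI$ and $\tr\bE\ge(\ell+1)\Delta$. Also
$\bE\preceq\bK$. In an orthonormal eigenbasis of $\bK$, sorted by decreasing
eigenvalue,
\[
(\ell+1)\Delta\le\sum_i\bE_{ii}\le k\Delta+\sum_{i>k}\bK_{ii}
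=k\Delta+\|\bA-\bA_k\|_F^2.\qedhere
\]
\end{proof}

\subsection{FD and Ridge Regression}

The estimators of \citet{SP21} are $\hat\bx_\gamma=\bH^{-1}\bA^\top\bb$ with
$\bH=\bB^\top\bB+\beta\bI$. The estimator \FDRR{} takes $\beta=\gamma$. The
estimator \RFDRR{} takes $\beta=\gamma+\Delta/2$, which is the RFD correction
of \citet{Luo19}. In both cases $\bH$ is symmetric and does not depend on
$\bb$. The role of Lemma~\ref{lem:fd} will be to ensure
\begin{equation}\label{eq:cond}
\bH\succeq\gamma\bI\qquad\text{and}\qquad\|\bM-\bH\|_2\le\eps\gamma .
\end{equation}

\section{ALGORITHMS AND ANALYSIS}

Algorithm~\ref{alg} combines Algorithms 2 and 3 of \citet{SP21}. It stores the
sketch as $\bB=\bSig\bV^\top$.

\begin{algorithm}[ht]
\caption{\FDRR{} and \RFDRR{} \citep{SP21}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\ell,\bA,\bb,\gamma$
\STATE $\bSig\gets0^{\ell\times\ell}$, $\bV\gets0^{d\times\ell}$,
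  $\bc\gets0^d$, $\beta\gets\gamma$
\FOR{each batch $(\bA_\ell,\bb_\ell)$}
\STATE take the thin SVD of $\bSig\bV^\top$ stacked on $\bA_\ell$, with
  singular values $\sigma_1\ge\sigma_2\ge\cdots$
\STATE $\bV\gets$ its top $\ell$ right singular vectors, \quad
  $\bSig\gets\diag\big((\sigma_i^2-\sigma_{\ell+1}^2)^{1/2}\big)_{i\le\ell}$
\STATE $\bc\gets\bc+\bA_\ell^\top\bb_\ell$; \quad for \RFDRR{} only,
  $\beta\gets\beta+\sigma_{\ell+1}^2/2$
\ENDFOR
\STATE \textbf{return}
  $\bV(\bSig^2+\beta\bI)^{-1}\bV^\top\bc+\beta^{-1}(\bc-\bV\bV^\top\bc)$
\end{algorithmic}
\end{algorithm}

\paragraph{Coefficients error bound.}
The first lemma is the perturbation bound of \citet{SP21}, obtained by
subtracting two linear systems.

\begin{lem}\label{lem:coef}
Under \eqref{eq:cond}, $\|\hat\bx_\gamma-\bx_\gamma\|\le\eps\|\bx_\gamma\|$ for
every $\bb$.
\end{lem}

\begin{proof}
Since $\bH\hat\bx_\gamma=\bA^\top\bb=\bM\bx_\gamma$,
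\begin{equation}\label{eq:diff}
\bH(\hat\bx_\gamma-\bx_\gamma)=(\bM-\bH)\bx_\gamma .
\end{equation}
The left side has norm at least $\gamma\|\hat\bx_\gamma-\bx_\gamma\|$, and the
right side at most $\eps\gamma\|\bx_\gamma\|$.
\end{proof}

\paragraph{Risk bound.}
Now let $\bb=\bA\bx+sZ$, where $\bA,\bx,s$ are fixed and
$Z\sim\mathcal N(0,\bI)$. The risk $\E\|\bA(\tilde\bx-\bx)\|^2$ of an estimator
$\tilde\bx$ equals $\cB^2(\tilde\bx)+\cV(\tilde\bx)$, where
\[
\cB(\tilde\bx)=\|\bA(\E\tilde\bx-\bx)\|,\qquad
\cV(\tilde\bx)=\E\|\bA(\tilde\bx-\E\tilde\bx)\|^2 .
\]
The bias of ridge regression is its residual on noiseless labels, and a ridge
solution is small whenever its residual is small. So Lemma~\ref{lem:coef}
already controls the bias.

\begin{lem}\label{lem:risk}
Assume \eqref{eq:cond}.
\begin{enumerate}
\item[(a)] $\cB(\hat\bx_\gamma)\le(1+\eps\kappa)\,\cB(\bx_\gamma)$.
\item[(b)] If $\bM\preceq\rho\bH$, then
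  $\cV(\hat\bx_\gamma)\le\rho^2\,\cV(\bx_\gamma)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By linearity, $\bu=\E\bx_\gamma$ and $\hat\bu=\E\hat\bx_\gamma$ are the
exact and sketched solutions for the labels $\bA\bx$. The normal equation
$\bM\bu=\bK\bx$ reads
\begin{equation}\label{eq:normal}
\gamma\bu=\bA^\top\bA(\bx-\bu),\qquad\text{so}\qquad
\gamma\|\bu\|\le\|\bA\|_2\,\cB(\bx_\gamma).
\end{equation}
By the triangle inequality and Lemma~\ref{lem:coef},
\[
\cB(\hat\bx_\gamma)-\cB(\bx_\gamma)\le\|\bA(\hat\bu-\bu)\|
\le\eps\|\bA\|_2\|\bu\|\le\eps\kappa\,\cB(\bx_\gamma).
\]

(b) The fitted values are $\bS\bb$ and $\hat\bS\bb$, with
$\bS=\bA\bM^{-1}\bA^\top$ and $\hat\bS=\bA\bH^{-1}\bA^\top$. So the variances
are $s^2\tr\bS^2$ and $s^2\tr\hat\bS^2$. Inversion reverses the order of
positive definite matrices, hence $\bH^{-1}\preceq\rho\bM^{-1}$ and
$0\preceq\hat\bS\preceq\rho\bS$. A product of two positive semidefinite
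matrices has nonnegative trace, so
\[
\rho^2\tr\bS^2-\tr\hat\bS^2
=\tr\big((\rho\bS-\hat\bS)(\rho\bS+\hat\bS)\big)\ge0.\qedhere
\]
\end{proof}

\subsection{Using Frequent Directions}

\citet{SP21} state their hypothesis both as a lower bound on $\ell$ and as a
lower bound on $\gamma$. Each is a rearrangement of \eqref{eq:hyp}.

\begin{thm}\label{thm:fd}
Let $\bA\in\R^{n\times d}$, $\bb\in\R^n$ and $\gamma,\eps>0$. Suppose that for
some $0\le k\le\ell$,
\begin{equation}\label{eq:hyp}
\|\bA-\bA_k\|_F^2\le\eps\gamma(\ell-k).
\end{equation}
Then \FDRR{} uses $O(n\ell d)$ time and $O(\ell d)$ space, and its output
satisfies
\[
\|\hat\bx_\gamma-\bx_\gamma\|\le\eps\|\bx_\gamma\|.
\]
For all $\ba'\in\R^d$ and $\bA'\in\R^{m\times d}$,
\[
|\langle\hat\bx_\gamma-\bx_\gamma,\ba'\rangle|\le\eps\|\bx_\gamma\|\|\ba'\|,
\qquad
\|\bA'\hat\bx_\gamma-\bA'\bx_\gamma\|\le\eps\|\bx_\gamma\|\|\bA'\|_2 .
\]
In the model $\bb=\bA\bx+sZ$,
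\[
\cB^2(\hat\bx_\gamma)\le(1+\eps\kappa)^2\,\cB^2(\bx_\gamma),\qquad
\cV(\hat\bx_\gamma)\le(1+\min\{\eps,\kappa\})^2\,\cV(\bx_\gamma).
\]
\end{thm}

\begin{proof}
The matrix $\bH$ acts as $\bSig^2+\beta\bI$ on the orthonormal columns of
$\bV$, and as $\beta$ on their orthogonal complement. So Algorithm~\ref{alg}
returns $\bH^{-1}\bA^\top\bb$. Its cost is dominated by $\lceil n/\ell\rceil$
thin SVDs of $2\ell\times d$ matrices, each taking $O(\ell^2d)$ time and
$O(\ell d)$ space.

Here $\bH\succeq\gamma\bI$ and $\bM-\bH=\bE$. Lemma~\ref{lem:fd} gives
$\|\bE\|_2\le\Delta\le\eps\gamma$, so \eqref{eq:cond} holds.
Lemma~\ref{lem:coef} gives the coefficient bound, and with it the two
prediction bounds. Lemma~\ref{lem:risk}(a) gives the bias bound. Finally,
$\bM\preceq\bH+\|\bE\|_2\bI\preceq(1+\|\bE\|_2/\gamma)\bH$, and
$\|\bE\|_2/\gamma\le\min\{\eps,\kappa\}$ because $0\preceq\bE\preceq\bK$.
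Lemma~\ref{lem:risk}(b) gives the variance bound.
\end{proof}

\paragraph{Interpretation of bounds.}
The variance factor tends to $1$ with $\eps$, however large $\|\bA\|_2$ is. The
bias factor does depend on $\kappa$, but for $\eps\le1$ this dependence can be
reduced. In that case \eqref{eq:cond} gives $\bK=\bM-\gamma\bI\preceq\bH$. Put
$\bz=\hat\bu-\bu$. By \eqref{eq:diff}, Lemma~\ref{lem:coef} and
\eqref{eq:normal},
\[
\|\bA\bz\|^2\le\bz^\top\bH\bz=\bz^\top(\bM-\bH)\bu
\le\eps^2\gamma\|\bu\|^2\le\eps^2\kappa\,\cB^2(\bx_\gamma).
\]
Hence, whenever \eqref{eq:cond} holds with $\eps\le1$,
\begin{equation}\label{eq:sharp}
\cB^2(\hat\bx_\gamma)\le(1+\eps\sqrt\kappa)^2\,\cB^2(\bx_\gamma).
\end{equation}
This implies the published factor $1+\eps^2\kappa^2$ if in addition
$\eps\sqrt\kappa\,(\kappa-1)\ge2$.

\subsection{Using Robust Frequent Directions}

For \RFDRR{}, \citet{SP21} state the variance factor $1+\kappa$, although their
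risk lemma yields only its square. The stated factor is correct, and it follows
from a better choice of $\rho$.

\begin{thm}\label{thm:rfd}
Suppose $\|\bA-\bA_k\|_F^2\le2\eps\gamma(\ell-k)$ for some $0\le k\le\ell$.
Then \RFDRR{} satisfies the time, space, coefficient, prediction and bias
bounds of Theorem~\ref{thm:fd}, and
\[
\cV(\hat\bx_\gamma)\le(1+\min\{2\eps,\kappa\})\,\cV(\bx_\gamma).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:fd}, $\bM-\bH=\bE-\frac\Delta2\bI$ has norm at most
$\Delta/2\le\eps\gamma$. So \eqref{eq:cond} holds, and everything but the
variance follows as before. Let $\rho=(1+\|\bE\|_2/\gamma)^{1/2}$. Then
$\rho\ge1$ and $\rho\gamma\le\gamma+\|\bE\|_2/2\le\beta$, so
\[
\bM\preceq\bB^\top\bB+\rho^2\gamma\bI
\preceq\rho(\bB^\top\bB+\beta\bI)=\rho\bH .
\]
Apply Lemma~\ref{lem:risk}(b), noting that $\rho^2\le1+\min\{2\eps,\kappa\}$.
\end{proof}

\section{A COUNTEREXAMPLE}\label{sec:example}

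The proofs above do not use this section. It shows that the correction to the
bias bound is forced, by running both algorithms on one explicit stream.

\paragraph{Dataset.}
Take $n=9$, $d=5$, $\ell=3$, $k=2$ and $\gamma=1$. Given $t\ge3$ and
$0<\eps\le1$, put $\delta=\eps/3$. With $\be_i$ the standard basis, the rows of
$\bA$ form the three batches
\[
\big(\sqrt{\delta/2}\,(\be_1+\be_2),\ \sqrt\delta\,\be_3,\
\sqrt\delta\,\be_4\big),\qquad
\big(\sqrt\delta\,\be_5,\ 0,\ 0\big),\qquad
\big(t\be_1,\ \be_2,\ 0\big).
\]
This matrix has full column rank, and $t^2\le\kappa\le t^2+\delta$. Zeroing its
last three columns leaves rank two, so $\|\bA-\bA_2\|_F^2\le3\delta=\eps$. Thus
the hypotheses of both theorems hold. Let $\bu=t\be_1-\be_2$, and take the true
coefficients to be $\bx=\bu+\bK^{-1}\bu$. Then $\bK\bx=\bM\bu$, so
$\E\bx_\gamma=\bu$.

\subsection{Evaluation}

\begin{thm}\label{thm:lower}
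On this input $\cB(\bx_\gamma)>0$, and both \FDRR{} and \RFDRR{} satisfy
\[
\cB^2(\hat\bx_\gamma)\ge(1+\eps t/45)\,\cB^2(\bx_\gamma).
\]
\end{thm}

\begin{proof}
The first batch has rank three and is kept exactly. After the second there are
four eigenvalues equal to $\delta$, and the sketch is erased. The third batch
is kept exactly. Hence $\Delta=\delta$ and $\bB^\top\bB=\diag(t^2,1,0,0,0)$.
The plane spanned by $\be_1,\be_2$ is invariant under $\bK$ and $\bH$, so we
work there, with
\[
\bK=\begin{pmatrix}t^2&0\\0&1\end{pmatrix}
+\frac\delta2\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\bu=\begin{pmatrix}t\\-1\end{pmatrix}.
\]
Since $\bK\succeq\diag(t^2,1)$, we have
$0<\cB^2(\bx_\gamma)=\bu^\top\bK^{-1}\bu\le2$. By \eqref{eq:diff}, the vector
$\bz=\E\hat\bx_\gamma-\bu$ equals $\bH^{-1}(\bM-\bH)\bu$, and
\[
\cB^2(\hat\bx_\gamma)=\|\bA(\bz-\bK^{-1}\bu)\|^2
\ge\cB^2(\bx_\gamma)-2\bu^\top\bz .
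\]
It therefore suffices to show that $-\bu^\top\bz\ge\delta t/15=\eps t/45$.

For \FDRR{}, $\bH=\diag(t^2+1,2)$ and
$(\bM-\bH)\bu=\frac\delta2(t-1)(1,1)^\top$. As $t\ge3$,
\[
-\bu^\top\bz=\frac\delta2(t-1)\Big(\frac12-\frac t{t^2+1}\Big)
\ge\frac\delta2\cdot\frac{2t}3\cdot\frac15=\frac{\delta t}{15}.
\]
For \RFDRR{}, $\bH=\diag(t^2+1+\frac\delta2,\,2+\frac\delta2)$ and
$(\bM-\bH)\bu=\frac\delta2(-1,t)^\top$, so
\[
-\bu^\top\bz=\frac{\delta t}2
\Big(\frac1{t^2+1+\delta/2}+\frac1{2+\delta/2}\Big)\ge\frac{\delta t}6.\qedhere
\]
\end{proof}

Take $t=3$ and $\eps=10^{-4}$. The squared bias then grows by a factor greater
than $1+6\cdot10^{-6}$. Since $\kappa\le10$, the published factors are at most
$1+10^{-6}$ for \FDRR{} and $1+4\cdot10^{-6}$ for \RFDRR{}, so both fail.
Letting $\eps\to0$ rules out $1+C\eps^2\kappa^2$ for every constant $C$.

\section{CONCLUSION \& DISCUSSION}

The guarantees for FD ridge regression follow from a trace count, the
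difference of two linear systems, the normal equation, and one semidefinite
comparison. These steps prove every assertion of Theorems 4 and 5 of
\citet{SP21} except the printed bias factors, which are false and which they
correct. They use nothing about the noise beyond its mean and covariance.

\paragraph{Discussion relating to tightness.}
Suppose $\eps\sqrt\kappa\le1$ and $\kappa\ge10$. By \eqref{eq:sharp}, sketching
multiplies the squared bias by at most $1+3\eps\sqrt\kappa$. In
Theorem~\ref{thm:lower} we may choose $t\ge3$ to realize this $\kappa$, and
then $t\ge0.9\sqrt\kappa$, so the factor is at least $1+\eps\sqrt\kappa/50$.
In this range the worst-case factor for both algorithms is therefore
$1+\Theta(\eps\sqrt\kappa)$.

\end{document}
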